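# Staircase forms of complex matrices are polynomially conditioned on average, for every Jordan structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng and Li proved that the staircase equations of a multiple eigenvalue with known Jordan structure have an injective Jacobian, so that their condition number $\kappa$ is finite. This paper bounds the typical size of $\kappa$. We extend the equations to several eigenvalues and normalize them by the unitary staircase basis. Let a complex $n\times n$ matrix be distributed uniformly, by volume, on the Frobenius unit sphere of an arbitrary matrix bundle. If the equations include all of its multiple eigenvalues, then $\mathbb E\,\kappa^2\le 20k^2n^3$, where $k\le n$ is the number of stairs. The bound follows from an exact formula for the mean square sensitivity of the staircase subspaces. We also prove a smoothed bound for Gaussian perturbations within the bundle, and give explicit radii for local convergence of the Gauss–Newton iteration. The eigenvalues must in general be treated jointly. For two Jordan blocks of order $n/2$ with different eigenvalues, the equations for one eigenvalue have condition number at least $(\gamma n)^{n/4}$ with probability at least $1-\varepsilon$, where $\gamma>0$ depends only on $\varepsilon$.

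**Keywords.** Jordan canonical form, staircase form, matrix bundle, condition number, smoothed analysis

## 1. Introduction

This paper gives a quantitative regularity theory for computing the staircase form of a matrix whose Jordan structure is known.

A perturbation of size $\varepsilon$ can move the eigenvalue of a Jordan block of order $k$ by about $\varepsilon^{1/k}$. Kahan [12] observed that the sensitivity is finite if the perturbation preserves the multiplicity. Zeng and Li [20] turned this observation into a least squares problem based on Kublanovskaya's staircase form [13]. Their regularity theorem [20, Theorem 2] states that the staircase equations, under almost every normalization, have a unique solution at the given eigenvalue, and that the Jacobian $J$ there is injective. Hence the *staircase condition number* $\kappa=2\|J^+\|_2$ is finite. Zeng [19] obtained a theorem of the same kind that requires only the geometric multiplicity and the smallest Jordan block size.

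These theorems do not bound the condition number. It is unbounded in the worst case, even for a Jordan block of order two, and it exceeds $10^7$ in a test of order 20 in [20, Example 1]. Edelman and Ma [10] explained failures of the staircase algorithm by small angles between tangent spaces. This leaves the question of whether ill-conditioning is exceptional among matrices with long Jordan chains.

Such questions are studied by placing a probability distribution on the data, as in Demmel's work [9], or by perturbing arbitrary data at random, as in smoothed analysis [17]. For simple eigenvalues the answers are known [1, 6, 14]. The closest result is due to Armentano, Beltrán, Bürgisser, Cucker and Shub [1, Theorem 2.14], who bound the mean square condition number of an eigenpair by $n^3$ on the unit sphere of $\mathbb C^{n\times n}$. Matrices with a multiple eigenvalue have measure zero in those models. Beltrán and Pardo [4] used the volume of a subvariety to study the condition of singular matrices. We use the corresponding volume on a *matrix bundle*, the manifold of matrices with a given Jordan structure [2].

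Our results are as follows. In §3 we extend the regularity theorem to a joint system for several eigenvalues (Theorem 1). In §4 we give explicit radii, in terms of $\kappa$, for well-posedness of the least squares problem and convergence of the Gauss–Newton iteration (Theorem 2). These two steps use standard arguments. Throughout, $\kappa$ refers to the normalization by the unitary staircase basis, which is used in the last refinement pass of [20, §5.2].

The main results are in §5. Let $m_1,m_2,\dots$ be the sizes of all the stairs of a matrix, and let $\mathcal V_a$ be the invariant subspace formed by the first $a$ stairs. For the Gaussian distribution on any bundle, the derivative of $\mathcal V_a$ along the bundle satisfies
$$
\mathbb E\,\|D\mathcal V_a\|_F^2=\frac12\sum_{b\le a<c}\min\{m_b,m_c\}
$$
(Theorem 3). It follows that a joint system with $k$ stairs that includes all the multiple eigenvalues satisfies
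$$
\mathbb E\,\kappa^2\le 20\,k^2n^3
$$
on the unit sphere of the bundle (Theorem 4). If there is only one multiple eigenvalue, this applies to the system of Zeng and Li itself. To our knowledge, neither the formula nor a polynomial bound for general Jordan structures has appeared before.

In §6 we prove a smoothed bound centered at any matrix of norm at most one in the closure of the bundle (Theorem 5). In §7 we exhibit bundles on which the one-eigenvalue system typically has a superexponential condition number, while the joint system obeys the polynomial bound (Theorem 6).

All matrices are complex, and the convergence results are local. We do not address the identification of an unknown Jordan structure.

## 2. Preliminaries

### 2.1 Notation and terminology

We assume $n\ge2$. The range and kernel of a matrix are $\mathcal R(\cdot)$ and $\mathcal K(\cdot)$. Its conjugate transpose and pseudoinverse are $(\cdot)^{\mathsf H}$ and $(\cdot)^+$. Spaces of matrices carry the Frobenius inner product, and products of such spaces carry the Euclidean product norm $\|\cdot\|$. The operator and Frobenius norms of a linear map between such spaces are $\|\cdot\|_2$ and $\|\cdot\|_F$. Constants implied by $O(\cdot)$ in §6 are absolute.

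The **Weyr characteristic** of an eigenvalue $\lambda$ of $A$ consists of the nonzero terms of the nonincreasing sequence
$$
\dim\mathcal K((A-\lambda I)^j)-\dim\mathcal K((A-\lambda I)^{j-1}),\qquad j=1,2,\dots.
$$
Its length is the order of the largest Jordan block at $\lambda$.

### 2.2 The staircase form at several eigenvalues

A **structure** is a list of $l\ge1$ Weyr characteristics, written one after another as $m_1,\dots,m_k$. We call the indices $a=1,\dots,k$ **stairs**, and set
$$
\mu_0=0,\qquad \mu_a=m_1+\dots+m_a,\qquad m=\mu_k\le n .
$$
A matrix $A\in\mathbb C^{n\times n}$ **carries** the structure at $\boldsymbol\lambda=(\lambda_1,\dots,\lambda_l)$ if the $\lambda_i$ are distinct eigenvalues of $A$ with these Weyr characteristics. Write $\lambda_{[a]}$ for the eigenvalue to which stair $a$ belongs, and put
$$
\Lambda=\Lambda(\boldsymbol\lambda)=\operatorname{diag}(\lambda_{[1]}I_{m_1},\dots,\lambda_{[k]}I_{m_k}),\qquad
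q_a(t)=\prod_{b\le a}(t-\lambda_{[b]}),\qquad
\mathcal V_a=\mathcal K(q_a(A)).
$$
With $\mathcal V_0=\{\mathbf 0\}$, the primary decomposition gives
$$
\dim\mathcal V_a=\mu_a,\qquad (A-\lambda_{[a]}I)\mathcal V_a\subset\mathcal V_{a-1}. \tag{1}
$$

We partition $m\times m$ and $n\times m$ matrices according to $m_1,\dots,m_k$, with an additional block row of height $n-m$ in the second case. The words *upper*, *lower*, *strictly upper* and *strictly lower* refer to this partition. The upper and lower parts of $F$ are $\operatorname{up}(F)$ and $\operatorname{low}(F)$. Both include the diagonal blocks. For every strictly upper $S$,
$$
\text{the first $\mu_a$ columns of } q_a(\Lambda+S) \text{ vanish.} \tag{2}
$$
We call a strictly upper $S$ **full** if its block $S_{a,a+1}$ has full column rank whenever stairs $a$ and $a+1$ belong to the same eigenvalue. The next lemma goes back to [13].

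**Lemma 1.** *(i) Suppose $A$ carries the structure at $\boldsymbol\lambda$, and the first $\mu_a$ columns of $Y\in\mathbb C^{n\times m}$ form a basis of $\mathcal V_a$ for every $a$. Then $AY=Y(\Lambda+S)$ for a unique strictly upper $S$, and $S$ is full.*

*(ii) Suppose $S$ is full, and the $\lambda_i$ are distinct and are not eigenvalues of $A_{22}$. Then*
$$
A=\begin{bmatrix}\Lambda+S&A_{12}\\ O&A_{22}\end{bmatrix} \tag{3}
$$
*carries the structure at $\boldsymbol\lambda$, and $\mathcal V_a$ is spanned by the first $\mu_a$ canonical vectors.*

**Proof.** In (i), existence and uniqueness follow from (1). Suppose $\lambda_{[a]}=\lambda_{[a+1]}$ and $S_{a,a+1}\mathbf z=\mathbf 0$. Let $\mathbf y$ be block column $a+1$ of $Y$ multiplied by $\mathbf z$. Then $(A-\lambda_{[a]}I)\mathbf y\in\mathcal V_{a-1}$, so $\mathbf y\in\mathcal V_a$ and $\mathbf z=\mathbf 0$.

In (ii), group the stairs by eigenvalue. The resulting diagonal blocks $\lambda_iI+S_i$ and $A_{22}$ have disjoint spectra, so $A$ is similar to their direct sum. By fullness, $\mathcal K(S_i^j)$ consists of the first $j$ stairs of $S_i$. This gives the Weyr characteristics. The last assertion follows from (1) and (2). $\square$

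## 3. Regularity of a joint staircase eigentriplet

Let $B=[\mathbf b_1,\dots,\mathbf b_m]$ and $C=[\mathbf c_1,\dots,\mathbf c_m]$ be fixed $n\times m$ matrices. For $\mu_{a-1}<i\le\mu_a$, put
$$
W_i=[\mathbf c_1,\dots,\mathbf c_i,\mathbf b_{i+1},\dots,\mathbf b_{\mu_a}].
$$
A **joint staircase eigentriplet** is a solution $(\boldsymbol\lambda,Y,S)$, with $Y=[\mathbf y_1,\dots,\mathbf y_m]$ and $S$ strictly upper, of
$$
AY-Y(\Lambda+S)=O,\qquad W_i^{\mathsf H}\mathbf y_i-\mathbf e_i=\mathbf 0\quad(1\le i\le m). \tag{4}
$$
Let $\mathbf f(\boldsymbol\lambda,Y,S)$ collect the left sides, and let $J$ be its Jacobian. For $l=1$, this is the system of [20], and the following theorem gives [20, Theorem 2].

**Theorem 1.** *Let $A$ carry the structure at $\boldsymbol\lambda$. Assume $W_i^{\mathsf H}$ is injective on $\mathcal V_a$ whenever $\mu_{a-1}<i\le\mu_a$, as is the case for almost all $B$ and $C$. Then exactly one pair $(Y,S)$ solves (4) at $\boldsymbol\lambda$, and $J$ is injective at this solution.*

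**Proof.** Choose $U\in\mathbb C^{n\times m}$ with orthonormal columns so that its first $\mu_a$ columns span $\mathcal V_a$ for every $a$. We call $U$ a *unitary staircase basis*. The assumption says that finitely many determinants, polynomial in the entries of $\overline B$ and $\overline C$, are nonzero. It holds for $B=C=U$, and hence almost everywhere.

By (2), every solution has $\mathbf y_i\in\mathcal V_a$ for $i\le\mu_a$. The second equation in (4) therefore determines $\mathbf y_i$. Conversely, the vectors so determined make $C^{\mathsf H}Y$ triangular with unit diagonal. They are thus independent, and Lemma 1 supplies $S$.

Put $M=\Lambda+S$. A vector $(\boldsymbol\sigma,Z,\dot S)$ in the kernel of $J$ satisfies
$$
AZ-ZM=Y(\Lambda(\boldsymbol\sigma)+\dot S),\qquad W_i^{\mathsf H}\mathbf z_i=\mathbf 0. \tag{5}
$$
Let $R$ be the left inverse of $Y$ that vanishes on the generalized eigenspaces of the remaining eigenvalues. Then $RA=MR$, and (5) gives
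$$
\Lambda(\boldsymbol\sigma)+\dot S=M(RZ)-(RZ)M.
$$
Multiply by $p(M)$, where $p$ is a polynomial with $p(\lambda_j)=\delta_{ij}$, and take traces. The right side gives zero. The left side gives $\sigma_i$ times the multiplicity of $\lambda_i$. Hence $\boldsymbol\sigma=\mathbf 0$.

Now $A(Y+tZ)=(Y+tZ)(M+t\dot S)$ modulo $t^2$. Consequently,
$$
q_a(A)(Y+tZ)=(Y+tZ)\,q_a(M+t\dot S)\pmod{t^2}.
$$
By (2), $\mathbf z_i\in\mathcal V_a$ for $i\le\mu_a$. The second equation in (5) gives $Z=O$, and the first then gives $\dot S=O$. $\square$

When $B=C$, the normalizing equations in (4) read $\operatorname{up}(C^{\mathsf H}Y)=I$.

**Definition 1.** The **staircase condition number** of $A$ at $\boldsymbol\lambda$ is $\kappa=2\|J^+\|_2$, where $J$ is evaluated with $B=C=Y=U$ for a unitary staircase basis $U$.

Two such bases differ by a block diagonal unitary factor, which changes $J$ only by isometries. Thus $\kappa$ does not depend on $U$. It is also invariant under unitary similarity.

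## 4. The numerical eigentriplet and its sensitivity

We first show what a bound on $\kappa$ implies for arbitrary perturbations. The proof is the usual local analysis of the Gauss–Newton iteration (cf. [7, 19]), with constants made explicit for (4).

**Theorem 2.** *Let $A$ carry the structure at $\boldsymbol\lambda$, with $\|A\|_2\le1$. Let $\mathbf x_0=(\boldsymbol\lambda,U,S)$ be the eigentriplet in Definition 1. Suppose*
$$
\|E\|_F\le\frac1{25\kappa^2},\qquad \|C-U\|_F\le\frac1{50\kappa},
$$
*and form $\tilde{\mathbf f}$ and its Jacobian $\tilde J$ from $A+E$ with $B=C$. Let $\mathcal B$ be the closed ball of radius $1/(5\kappa)$ about $\mathbf x_0$.*

*Then $\|\tilde{\mathbf f}\|^2$ has exactly one stationary point $\mathbf x_*$ in $\mathcal B$, and this point is its minimizer on $\mathcal B$. The iteration $\mathbf x\mapsto\mathbf x-\tilde J(\mathbf x)^+\tilde{\mathbf f}(\mathbf x)$ maps $\mathcal B$ into itself and reduces the distance to $\mathbf x_*$ by a factor of at least five. Moreover, $\mathbf x_*$ lies within $\frac32\kappa\|E\|_F$ of an exact eigentriplet of $A$ at $\boldsymbol\lambda$.*

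**Proof.** Put $\tau=2/\kappa$, the smallest singular value of $J$. Since $J(\mathbf 0,U,O)=(O,I)$, we have $\tau\le1$. The assumptions read $\varepsilon=\|E\|_F\le\tau^2/100$ and $\eta=\|C-U\|_F\le\tau/100$. The radius of $\mathcal B$ is $\tau/10$.

The only nonlinear term of $\tilde{\mathbf f}$ is the bilinear term $Y(\Lambda+S)$, and $\|\Lambda(\boldsymbol\sigma)+\dot S\|_2\le\sqrt2\,\|(\boldsymbol\sigma,\dot S)\|$. Therefore
$$
\|\tilde J(\mathbf x)-\tilde J(\mathbf x')\|_2\le\sqrt2\,\|\mathbf x-\mathbf x'\|,\qquad
\tilde{\mathbf f}(\mathbf x)-\tilde{\mathbf f}(\mathbf x')=\tilde J\Big(\frac{\mathbf x+\mathbf x'}2\Big)(\mathbf x-\mathbf x'). \tag{6}
$$
Also $\|\tilde J(\mathbf x_0)-J\|_2\le\varepsilon+\eta$. Hence the smallest singular value of $\tilde J$ is at least $0.8\tau$ throughout $\mathcal B$.

Since $\eta<1$, the equation $H+\operatorname{up}((C-U)^{\mathsf H}UH)=I$ has a unique upper solution $H$. It satisfies $\|H-I\|_F\le\eta\|H\|_2$, whence $\|H-I\|_F\le1.02\eta$ and $\|H^{\pm1}\|_2\le1.02$. With $M=\Lambda+S$, the point
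$$
\mathbf x_1=(\boldsymbol\lambda,\;UH,\;H^{-1}MH-\Lambda)
$$
is an exact eigentriplet of $A$ normalized by $C$. Since $\|M\|_2\le1$, we have $\|\mathbf x_1-\mathbf x_0\|\le3\eta\le0.03\tau$. Also $\|\tilde{\mathbf f}(\mathbf x_1)\|=\|EUH\|_F\le1.02\varepsilon$.

Let $\mathbf x_*$ minimize $\|\tilde{\mathbf f}\|$ on $\mathcal B$. By (6),
$$
\|\mathbf x_*-\mathbf x_1\|\le\frac{2.04\,\varepsilon}{0.8\,\tau}\le\frac32\kappa\varepsilon\le0.03\tau .
$$
Thus $\mathbf x_*$ is an interior point, and $\tilde J(\mathbf x_*)^{\mathsf H}\tilde{\mathbf f}(\mathbf x_*)=\mathbf 0$.

Let $\mathbf x'$ be the iterate following $\mathbf x\in\mathcal B$, and abbreviate $\tilde J(\mathbf x)$ to $\tilde J$. Then
$$
\mathbf x'-\mathbf x_*=\tilde J^+\big[\tilde J(\mathbf x-\mathbf x_*)-\tilde{\mathbf f}(\mathbf x)+\tilde{\mathbf f}(\mathbf x_*)\big]
-(\tilde J^{\mathsf H}\tilde J)^{-1}\big[\tilde J-\tilde J(\mathbf x_*)\big]^{\mathsf H}\tilde{\mathbf f}(\mathbf x_*),
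$$
where $\tilde J(\mathbf x-\mathbf x_*)$ is a matrix-vector product. Since $\|\mathbf x-\mathbf x_*\|\le0.16\tau$, (6) gives
$$
\|\mathbf x'-\mathbf x_*\|\le\Big(\frac{0.16}{0.8\sqrt2}+\frac{0.0102\sqrt2}{0.64}\Big)\|\mathbf x-\mathbf x_*\|\le\frac15\|\mathbf x-\mathbf x_*\|.
$$
In particular $\|\mathbf x'-\mathbf x_0\|\le0.092\tau$. Every stationary point in $\mathcal B$ is fixed by the iteration, and so equals $\mathbf x_*$. $\square$

To estimate $\kappa$, we remove the unknowns that play no part in the sensitivity. After a unitary similarity, $A$ has the form (3) and $U=[I,O]^\top$. With $M=\Lambda+S$, define
$$
L(\boldsymbol\sigma,X)=\operatorname{low}(AX-XM)-U\Lambda(\boldsymbol\sigma)
$$
for $\boldsymbol\sigma\in\mathbb C^l$ and strictly lower $X\in\mathbb C^{n\times m}$. A related splitting of the tangent space is used in [10].

**Lemma 2.** *The map $L$ is injective, and $\chi=\|L^+\|_2$ satisfies*
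$$
4\chi^2\le\kappa^2\le8\,(1+2\|A\|_2^2)(1+\chi^2).
$$

**Proof.** Write $Z=X+UH$ with $X$ strictly lower and $H$ upper. The diagonal blocks of $M$ are scalar, so $AUH-UHM=U(MH-HM)$ is strictly upper. Hence $J(\boldsymbol\sigma,Z,\dot S)$ has three orthogonal components:
$$
L(\boldsymbol\sigma,X),\qquad (\text{strictly upper part of }AZ-ZM)-U\dot S,\qquad H.
$$
Denote their norms by $r_1,r_2,r_3$. For given $(\boldsymbol\sigma,X)$ we can choose $H$ and $\dot S$ so that $r_2=r_3=0$. This proves injectivity and $\chi\le\|J^+\|_2$.

Conversely, $\|(\boldsymbol\sigma,Z)\|^2\le\chi^2r_1^2+r_3^2$ and $\|\dot S\|_F\le r_2+2\|A\|_2\|Z\|_F$. Therefore
$$
\|(\boldsymbol\sigma,Z,\dot S)\|\le\sqrt{(1+4\|A\|_2^2)(1+\chi^2)(r_1^2+r_3^2)}+r_2 .
$$
The Cauchy–Schwarz inequality gives $\|J^+\|_2^2\le(2+4\|A\|_2^2)(1+\chi^2)$. $\square$

## 5. The average sensitivity on a matrix bundle

Let $\Pi$ be the bundle of matrices that carry the given structure and whose other $n-m$ eigenvalues are simple. Every matrix bundle arises in this way.

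*Complete* the structure by appending a stair of size one for each of the other eigenvalues. There are then $\bar k=k+n-m$ stairs and $\bar l=l+n-m$ eigenvalues. A **labelling** of $A\in\Pi$ is an ordering of its distinct eigenvalues at which it carries the completed structure. The quantities $\lambda_i$, $\mathcal V_a$ and $\kappa$ are functions of the labelled matrix. Here $\kappa$ still refers to the original $k$ stairs.

### 5.1 Integration over a bundle

Let $\mathcal T$ be the linear space of all $n\times n$ matrices $\Lambda+S$ for the completed structure. Let $\mathcal F$ be the compact manifold of flags with dimensions $\mu_1<\dots<\mu_{\bar k}=n$. Put
$$
N=\dim\mathcal F=\sum_{b<c}m_bm_c,\qquad r=\dim\mathcal T=\bar l+N,\qquad d=r+N\le n^2 .
$$
Let $\mathcal E$ consist of the pairs of a matrix and a flag that satisfy (1) for some $\lambda_1,\dots,\lambda_{\bar l}$, not necessarily distinct. It is a holomorphic vector bundle over $\mathcal F$, whose fiber over the coordinate flag is $\mathcal T$. This construction is standard in Lie theory [5], and it plays the role of the solution variety in [1]. Each $\lambda_i$ is holomorphic on $\mathcal E$ and linear on the fibers.

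By Lemma 1, the labelled matrices form an open subset $\mathcal M\subset\mathcal E$ whose complement is a proper analytic subset. Near a point $T\in\mathcal T$, we parametrize $\mathcal E$ by letting $I+X$ act on the coordinate flag and, by similarity, on $\mathcal T$. Here $X$ is strictly lower for the completed structure. At $X=O$, the projection to $\mathbb C^{n\times n}$ has differential
$$
(X,\dot T)\longmapsto XT-TX+\dot T. \tag{7}
$$
On $\mathcal M$ this is injective, by Theorem 1 for the completed structure. We give $\mathcal M$ the induced Frobenius metric and its volume. All matrices in $\Pi$ have the same number of labellings, so this volume projects to a constant multiple of the Euclidean volume on $\Pi$.

**Definition 2.** The **uniform distribution** on $\Pi$ is normalized volume on the unit sphere $\{A\in\Pi:\|A\|_F=1\}$. The distribution $\mathcal N_\Pi(A_0,s)$ has density proportional to $\exp(-\|A-A_0\|_F^2/s^2)$ with respect to volume on $\Pi$. We call $\mathcal N_\Pi(O,1)$ the **Gaussian distribution**. In each case the labelling is chosen uniformly.

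The bundle is a cone of complex dimension $d$. For Gaussian $A$, the matrix $A/\|A\|_F$ is therefore uniform and independent of $\|A\|_F^2$, which has the gamma distribution with shape $d$.

Let $K_T$ send $X$ to the orthogonal projection of $TX-XT$ onto $\mathcal T^\perp$, and put $\mathcal J(T)=\det(K_T^{\mathsf H}K_T)$. This is the real Jacobian of (7). By unitary invariance,
$$
\int_{\mathcal M}\psi\,d\mathrm{vol}=\operatorname{vol}(\mathcal F)\iint\psi(QTQ^{\mathsf H})\,\mathcal J(T)\,dT\,dQ. \tag{8}
$$
Here $dT$ is Lebesgue measure on $\mathcal T$, and $dQ$ is Haar probability measure on the unitary group. With $\operatorname{sf}(n)=\prod_{j<n}j!$, the classical volume of the flag manifold is
$$
\operatorname{vol}(\mathcal F)=\pi^N\,\frac{\prod_a\operatorname{sf}(m_a)}{\operatorname{sf}(n)}\le\pi^N .
$$
The closure $\overline\Pi$ is the image of $\mathcal E$. It is an irreducible variety of dimension $d$, and $\overline\Pi\setminus\Pi$ has volume zero. Lelong's volume inequality [8, Chapter III] therefore gives
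$$
\operatorname{vol}\{A\in\mathcal M:\|A-A_0\|_F<t\}\ge\frac{\pi^dt^{2d}}{d!}\qquad(A_0\in\overline\Pi,\ t>0). \tag{9}
$$

We write $D$ for the derivative along $\mathcal M$. For a tangent vector $E$, the derivative $D\mathcal V_a(E)$ is a linear map $\mathcal V_a\to\mathcal V_a^\perp$. Its Frobenius norm measures the first order rotation of $\mathcal V_a$.

**Lemma 3.** *For every labelled $A\in\Pi$,*
$$
\chi^2\le\sum_{i=1}^l\|D\lambda_i\|_F^2+\sum_{a=1}^k\|D\mathcal V_a\|_F^2 .
$$

**Proof.** Use the notation of Lemma 2. Given $(\boldsymbol\sigma,X)$, form the $n\times n$ matrices
$$
\hat X=[X,O],\qquad E=-[L(\boldsymbol\sigma,X),O],\qquad F=E+A\hat X-\hat XA.
$$
Then $\operatorname{low}(FU)=U\Lambda(\boldsymbol\sigma)$. Hence $A+tF$ has the form (3) with eigenvalues $\boldsymbol\lambda+t\boldsymbol\sigma$. For small $t$ its trailing block still has simple eigenvalues, and Lemma 1 shows that $A+tF\in\Pi$.

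The curve $(I+t\hat X)(A+tF)(I+t\hat X)^{-1}$ thus lies in $\Pi$, and its tangent at $t=0$ is $E$. Along it, $D\lambda_i(E)=\sigma_i$, and $D\mathcal V_a(E)$ is the submatrix of $X$ in rows $>\mu_a$ and columns $\le\mu_a$. These submatrices cover all strictly lower positions. So $\|(\boldsymbol\sigma,X)\|^2$ is at most the asserted sum times $\|E\|_F^2=\|L(\boldsymbol\sigma,X)\|_F^2$. $\square$

Let $\Delta\psi$ denote the trace of the complex Hessian of $\psi$ in the metric of $\mathcal M$. If $\psi$ is holomorphic and $Y_a$ is a local holomorphic basis matrix of $\mathcal V_a$, then
$$
\Delta|\psi|^2=\|D\psi\|_F^2,\qquad \Delta\log\det(Y_a^{\mathsf H}Y_a)=\|D\mathcal V_a\|_F^2. \tag{10}
$$
For the second formula, a holomorphic change of basis adds only a pluriharmonic function. In unitary coordinates we may thus take $Y_a=\begin{bmatrix}I\\X\end{bmatrix}$ with $X=O$ at the point considered, and $\log\det(I+X^{\mathsf H}X)$ equals $\|X\|_F^2$ up to fourth order.

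**Lemma 4.** *Let $\rho=\|A-A_0\|_F^2/s^2$ and $w=e^{-\rho}$. Let $\psi$ be smooth on $\mathcal E$, and suppose that $\psi$ and its first two derivatives grow at most polynomially along the fibers. Then*
$$
\int_{\mathcal M} w\,\Delta\psi\,d\mathrm{vol}=\int_{\mathcal M}\psi\,\Delta w\,d\mathrm{vol},\qquad |\Delta w|\le s^{-2}(d+\rho)\,w. \tag{11}
$$
*If $\psi$ is holomorphic on $\mathcal E$ and homogeneous of degree $j$ on the fibers, then for the Gaussian distribution*
$$
\mathbb E\,\|D\psi\|_F^2=j\,\mathbb E\,|\psi|^2. \tag{12}
$$

**Proof.** The form $\Omega=\frac{\mathrm i}2\partial\bar\partial\|A\|_F^2$ is smooth and closed on all of $\mathcal E$. On $\mathcal M$,
$$
\Delta\psi\,d\mathrm{vol}=\tfrac{\mathrm i}2\,\partial\bar\partial\psi\wedge\Omega^{d-1}/(d-1)!.
$$
The difference of the integrands in (11) is thus a constant multiple of the exterior derivative of $(w\bar\partial\psi+\psi\,\partial w)\wedge\Omega^{d-1}$. Its integral over $\mathcal E$ vanishes by Stokes' theorem, because $\mathcal F$ is compact and $w$ decays rapidly on the fibers.

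If $P$ is the orthogonal projector onto the tangent space at $A$, then
$$
\Delta w=s^{-2}\big(s^{-2}\|P(A-A_0)\|_F^2-d\big)w.
$$
This proves the inequality in (11). In the Gaussian case $PA=A$, since $\Pi$ is a cone. Applying (11) to $|\psi|^2$ gives $\mathbb E\|D\psi\|_F^2=\mathbb E[|\psi|^2(\|A\|_F^2-d)]$. Now (12) follows from $\mathbb E\|A\|_F^{2j+2}=(d+j)\,\mathbb E\|A\|_F^{2j}$. $\square$

### 5.2 An identity for sums over subsets

For disjoint index sets $\alpha,\beta$ and variables $x_i$, put
$$
x(\alpha)=\sum_{i\in\alpha}x_i,\qquad
g(\alpha,\beta)=\prod_{i\in\alpha,\ j\in\beta}\frac1{(x_i-x_j)(1-x_i+x_j)} .
$$
The next identity is of the type introduced by Ruijsenaars [16]. Such identities and their proofs by residues are familiar from wall-crossing; see [15] and [18, Appendix B]. We prove the form that we need.

**Lemma 5.** *Let $1\le p\le q$, and let $\phi$ be a polynomial of degree at most one. Summing over the splittings of $\{1,\dots,p+q\}$ with $|\alpha|=p$ and $|\beta|=q$, we have*
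$$
\sum\phi(x(\alpha))\,g(\alpha,\beta)=\sum\phi(x(\alpha)+p)\,g(\beta,\alpha).
$$

**Proof.** We may assume that all the points $x_j$ and $x_j+1$ are distinct. Consider
$$
R(z_1,\dots,z_p)=\phi(z_1+\dots+z_p)\,
\frac{\prod_{i\ne i'}(z_i-z_{i'})(1-z_i+z_{i'})}{\prod_{i=1}^p\prod_{j=1}^{p+q}(z_i-x_j)(1-z_i+x_j)} .
$$
In each variable, $R$ has at most simple poles at the points $x_j$ and $x_j+1$. Its degree in that variable is at most $1+4(p-1)-2(p+q)\le-3$, so there is no residue at infinity. Hence the sum of the iterated residues with all $z_i$ in $\{x_j\}$ equals $(-1)^p$ times the sum with all $z_i$ in $\{x_j+1\}$.

Residues with two equal coordinates vanish because of the numerator. Each of the $p!$ orderings of a set $\alpha$ contributes $\phi(x(\alpha))g(\alpha,\beta)$ to the first sum and $(-1)^p\phi(x(\alpha)+p)g(\beta,\alpha)$ to the second. $\square$

### 5.3 The mean square condition number

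**Theorem 3.** *For the Gaussian distribution on any bundle $\Pi$, and for $1\le i\le\bar l$ and $1\le a\le\bar k$,*
$$
\mathbb E\,\|D\lambda_i\|_F^2=\mathbb E\,|\lambda_i|^2,\qquad
\mathbb E\,\|D\mathcal V_a\|_F^2=\frac12\sum_{b\le a<c\le\bar k}\min\{m_b,m_c\}. \tag{13}
$$

**Remark.** If $l=1$, the completed sequence of stair sizes is nonincreasing. For $a\le k$, the mean square sensitivity of $\mathcal K((A-\lambda_1I)^a)$ is then exactly $\frac a2\operatorname{rank}(A-\lambda_1I)^a$. For an eigenvector of a matrix with simple eigenvalues this is $(n-1)/2$, consistent with the upper bound $n$ in [1, Theorem 2.14].

**Proof of Theorem 3.** The first formula is (12). The second is trivial if $\bar k=1$, so assume $\bar k\ge2$. Then $d\ge3$.

*Step 1: the mean is a ratio of characteristic numbers.* Let $\mathbb P(\mathcal E)$ be the compact manifold of lines in the fibers of $\mathcal E$. It has dimension $d-1$. The smooth closed forms
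$$
\omega=\frac{\mathrm i}{2\pi}\partial\bar\partial\log\|A\|_F^2,\qquad
\theta=\frac{\mathrm i}{2\pi}\partial\bar\partial\log\det(Y_a^{\mathsf H}Y_a)
$$
represent the Chern classes $c_1(\mathcal O(1))$ and $c_1(\mathcal V_a^*)$.

At a point of $\mathcal M$ with $\|A\|_F=1$, identify the tangent space of $\mathbb P(\mathcal E)$ with the tangent vectors $E$ orthogonal to $A$. Up to a common factor, $\omega$ and $\theta$ correspond to the Hermitian forms $\|E\|_F^2$ and $\|D\mathcal V_a(E)\|_F^2$. Since $D\mathcal V_a$ vanishes in the direction $A$,
$$
(d-1)\,\theta\wedge\omega^{d-2}=\|D\mathcal V_a\|_F^2\;\omega^{d-1}.
$$
The measure $\omega^{d-1}$ is proportional to the image of the uniform distribution. Furthermore, $\|D\mathcal V_a\|_F^2$ is homogeneous of degree $-2$, and the Gaussian mean of $\|A\|_F^{-2}$ is $1/(d-1)$. Thus the Gaussian mean is
$$
\mathbb E\,\|D\mathcal V_a\|_F^2=\frac{\int_{\mathbb P(\mathcal E)}\theta\wedge\omega^{d-2}}{\int_{\mathbb P(\mathcal E)}\omega^{d-1}} .
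$$
Integration over the fibers sends $c_1(\mathcal O(1))^{r-1+j}$ to the degree $j$ part of the inverse total Chern class $c(\mathcal E)^{-1}$ [11, §§3.1–3.2]. Therefore
$$
\mathbb E\,\|D\mathcal V_a\|_F^2=\frac{\int_{\mathcal F}c_1(\mathcal V_a^*)\,c(\mathcal E)^{-1}}{\int_{\mathcal F}c(\mathcal E)^{-1}}. \tag{14}
$$
The denominator is positive, since it equals $\int\omega^{d-1}$.

*Step 2: the characteristic numbers are finite sums.* Let $x_i$, for $\mu_{b-1}<i\le\mu_b$, be the Chern roots of $(\mathcal V_b/\mathcal V_{b-1})^*$. The vector bundle $\mathcal E$ has a filtration whose quotients are a trivial bundle of rank $\bar l$ and the bundles $\operatorname{Hom}(\mathcal V_c/\mathcal V_{c-1},\mathcal V_b/\mathcal V_{b-1})$ for $b<c$. Hence
$$
c_1(\mathcal V_a^*)=x_1+\dots+x_{\mu_a},\qquad c(\mathcal E)={\prod}'(1-x_i+x_j),
$$
where $\prod'$ runs over pairs with $i$ in an earlier stair than $j$.

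We use the localization formula [3] for $\mathcal F$ in the following form. Let $P(x)$ be holomorphic near zero and symmetric in the variables of each stair. Sum $P(x)/\prod'(x_i-x_j)$ over all ways of distributing the $n$ variables among stairs of the given sizes. The sum extends holomorphically to zero, and its value there is $\int_{\mathcal F}P$.

For an ordering $\prec$ of the stairs and an affine function $\phi$ of $\bar k$ variables, define
$$
\langle\phi\rangle_\prec=\sum_{\alpha_1,\dots,\alpha_{\bar k}}\phi\big(x(\alpha_1),\dots,x(\alpha_{\bar k})\big)\prod_{b\prec c}g(\alpha_b,\alpha_c).
$$
The sum is over the splittings of $\{1,\dots,n\}$ with $|\alpha_b|=m_b$. For $\phi_a(y)=y_1+\dots+y_a$, the ratio (14) is the value of $\langle\phi_a\rangle_</\langle1\rangle_<$ at $x=0$.

*Step 3: reversing the stairs.* Suppose $b$ immediately precedes $c$ in $\prec$, and let $\prec'$ exchange them. Fix all the sets other than $\alpha_b$ and $\alpha_c$. Then $x(\alpha_b)+x(\alpha_c)$ is fixed, and so is the product of the factors other than $g(\alpha_b,\alpha_c)$. Lemma 5 gives
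$$
\langle\phi(y)\rangle_\prec=\big\langle\phi\big(y+\min\{m_b,m_c\}(\mathbf e_b-\mathbf e_c)\big)\big\rangle_{\prec'} .
$$
Here the lemma is read from left to right with $\alpha=\alpha_b$ if $m_b\le m_c$, and from right to left with $\alpha=\alpha_c$ otherwise.

Reverse the natural ordering by adjacent exchanges, exchanging each pair once. The function $\phi_a$ changes only when $b\le a<c$, and it then increases by $\min\{m_b,m_c\}$. Let $\delta_a$ be the sum of these minima. We obtain
$$
\langle1\rangle_<=\langle1\rangle_>,\qquad \langle\phi_a\rangle_<=\langle\phi_a\rangle_>+\delta_a\langle1\rangle_> .
$$
On the other hand, replacing $x$ by $-x$ turns $g(\alpha,\beta)$ into $g(\beta,\alpha)$ and changes the sign of $\phi_a$. Thus $\langle\phi_a\rangle_>=-\langle\phi_a\rangle_<$ at $x=0$. The ratio (14) is therefore $\delta_a/2$. $\square$

**Theorem 4.** *Fix any structure with $k$ stairs, and let $\Pi\subset\mathbb C^{n\times n}$ be the bundle of matrices that carry it and whose other eigenvalues are simple. For the uniform distribution on $\Pi$,*
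$$
\mathbb E\,\kappa^2\le20\,k^2n^3 .
$$
*Consequently, for $0<\varepsilon<1$, the following holds with probability at least $1-\varepsilon$. Theorem 2, with its conditions on $C$ and the initial iterate, applies to every perturbation with $\|E\|_F\le\varepsilon/(500k^2n^3)$. The resulting eigentriplet has error at most $7kn^{3/2}\varepsilon^{-1/2}\|E\|_F$.*

**Proof.** The norms $\|D\lambda_i\|_F$ are invariant under scaling, so their uniform and Gaussian mean squares agree. By (13) and $\sum|\lambda_i|^2\le\|A\|_F^2$, these mean squares sum to at most $d\le n^2$.

The uniform mean of $\|D\mathcal V_a\|_F^2$ is $d-1$ times its Gaussian mean. The latter is at most $a(n-\mu_a)/2\le k(n-1)/2$ for $a\le k$. Lemma 3 yields
$$
1+\mathbb E\chi^2\le1+n^2+\tfrac12k^2(n-1)(n^2-1)\le\tfrac12k^2n^3+\tfrac12(n^2-n+3)\le\tfrac{13}{16}k^2n^3 .
$$
Lemma 2 gives $\kappa^2\le24(1+\chi^2)$, which proves the first assertion. By Markov's inequality, $\kappa^2\le20k^2n^3/\varepsilon$ with probability at least $1-\varepsilon$. The rest follows from Theorem 2. $\square$

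**Example 1.** Let $\Pi$ be the bundle of a single Jordan block of order two, and let $T=\begin{bmatrix}\lambda&t\\0&\lambda\end{bmatrix}$. For $X=x\,\mathbf e_2\mathbf e_1^\top$ we have $TX-XT=\operatorname{diag}(tx,-tx)$, which is orthogonal to $\mathcal T$. Hence
$$
\mathcal J(T)=2|t|^2,\qquad \|D\mathcal V_1\|_F^2=\frac1{2|t|^2},\qquad \kappa\ge\frac{\sqrt2}{|t|}.
$$
The condition number is unbounded as $t\to0$. However, the Gaussian distribution gives $t$ the density $\pi^{-1}|t|^2e^{-|t|^2}$, so that $\mathbb E\|D\mathcal V_1\|_F^2=1/2$, as in (13).

## 6. The sensitivity near a given matrix

An average over the whole bundle does not exclude small balls in which most matrices are extremely ill-conditioned. The next theorem excludes this for balls of inverse polynomial radius. Its center may have a more degenerate Jordan structure than the matrices of $\Pi$. The proof adapts the integration by parts behind the Chern–Levine–Nirenberg inequalities [8, Chapter III]. For one eigenpair of a matrix with simple eigenvalues, [1, Theorem 2.14] gives a sharper bound.

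**Theorem 5.** *There is an absolute constant $K$ with the following property. Let $\Pi$ be as in Theorem 4, let $A_0\in\overline\Pi$ with $\|A_0\|_F\le1$, and let $0<s\le1/2$. If $A$ has distribution $\mathcal N_\Pi(A_0,s)$, then*
$$
\mathbb E\,\frac{\kappa^2}{1+\|A\|_2^2}\le\frac{K\,k^2n^5\log^2(n/s)}{s^2},\qquad
\mathbb E\,\|A-A_0\|_F^2\le K\,n^2s^2\log(n/s).
$$

**Proof.** Put $h=\log(n/s)>1$ and $\nu=\mathcal N_\Pi(A_0,s)$. Let $\rho$ and $w$ be as in Lemma 4.

*Step 1: comparison with independent variables.* Let $\nu_0$ be the distribution of $QTQ^{\mathsf H}$, where $Q$ is Haar distributed and $T\in\mathcal T$ independently has density $(4\pi)^{-r}e^{-\|T\|_F^2/4}$. We have
$$
\int w\,d\mathrm{vol}\ge\frac{\pi^ds^{2d}}{e\,d!},\qquad
e^{\rho/2}w\le e^{1-\|A\|_F^2/2},\qquad
\mathcal J(T)\le(4\|T\|_F^2)^N\le16^NN!\,e^{\|T\|_F^2/4}.
$$
The first inequality follows from (9). The second uses $s\le1/2$ and $\|A\|_F^2\le2\|A-A_0\|_F^2+2$. The third uses $\|K_T\|_2\le2\|T\|_F$. By (8),
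$$
e^{\rho/2}\,d\nu\le e^{O(n^2h)}\,d\nu_0. \tag{15}
$$
The function $(1+\log t)^2$ is concave for $t\ge1$. So Jensen's inequality gives, for any random variable $\xi\ge0$,
$$
(\mathbb E\,\xi^2)^{1/2}\le1+\log\mathbb E\,e^\xi. \tag{16}
$$
Taking $\xi=\rho/2$ shows that $(\mathbb E_\nu\rho^2)^{1/2}=O(n^2h)$. This proves the second assertion.

*Step 2: a potential for $\mathcal V_a$.* Fix $a\le k$ with $p=n-\mu_a>0$; if $p=0$, then $D\mathcal V_a=0$. Let $\Phi$ be the matrix of all minors of order $p$ of $q_a(A)$. It is holomorphic on $\mathcal E$ and homogeneous of degree $\ell=ap\le kn$ on the fibers. On $\mathcal M$, the norm $\|\Phi\|_F$ is the product of the $p$ nonzero singular values of $q_a(A)$. Put $u=\log\|\Phi\|_F^2$.

Locally, let $Y_a$ be a holomorphic basis matrix of $\mathcal V_a$ and let $Y'$ be a constant basis matrix of a complement. Then
$$
u=\log\det(Y_a^{\mathsf H}Y_a)+\log\det\big((q_a(A)Y')^{\mathsf H}q_a(A)Y'\big)-\log|\det[Y_a,Y']|^2 .
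$$
The second term is plurisubharmonic and the third is pluriharmonic. By (10), $\Delta u\ge\|D\mathcal V_a\|_F^2$.

Apply (11) to the smooth plurisubharmonic functions $u_\delta=\log(\|\Phi\|_F^2+\delta)$, for $0<\delta\le1$. They satisfy $|u_\delta|\le|u|+1$, and $0\le\Delta u_\delta\to\Delta u$ on $\mathcal M$ as $\delta\to0$. Fatou's lemma gives
$$
\mathbb E_\nu\|D\mathcal V_a\|_F^2\le s^{-2}\,\mathbb E_\nu\big[(|u|+1)(d+\rho)\big]. \tag{17}
$$

*Step 3: the size of the potential.* Since $\|\Phi\|_F\le(2\|A\|_F)^\ell$,
$$
\mathbb E_{\nu_0}e^{u/(2\ell)}\le2\,\mathbb E_{\nu_0}\|A\|_F\le4n .
$$
For the other tail, note that $u$ is unitarily invariant. Some minor $P$ of $q_a(T)$ of order $p$ is a nonzero polynomial of degree $\ell$, with integer coefficients, in the eigenvalues and the strictly upper entries of $T$. Under $\nu_0$ these variables are independent, with densities at most $n/(4\pi)$. Each such variable $z$ therefore satisfies
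$$
\mathbb E|z-\zeta|^{-1}\le1+n/2\le n\qquad(\zeta\in\mathbb C).
$$
Factor $P$ in one variable as $P_1\prod_{j=1}^{\ell_1}(z-\zeta_j)$. By Hölder's inequality, the mean of $|P|^{-1/\ell}$ over $z$ is at most $n^{\ell_1/\ell}|P_1|^{-1/\ell}$. The leading coefficient $P_1$ is a nonzero integer polynomial of degree at most $\ell-\ell_1$ in the other variables. Repeating the argument until a nonzero integer remains, we obtain
$$
\mathbb E_{\nu_0}e^{-u/(2\ell)}\le\mathbb E_{\nu_0}|P|^{-1/\ell}\le n.
$$
Hence $\mathbb E_{\nu_0}e^{|u|/(2\ell)}\le5n$. By (15) and (16), $(\mathbb E_\nu u^2)^{1/2}=O(kn^3h)$.

*Step 4: conclusion.* The Cauchy–Schwarz inequality in (17) gives $\mathbb E_\nu\|D\mathcal V_a\|_F^2=O(kn^5h^2/s^2)$. Applying (11) to $\sum_i|\lambda_i|^2$, which is at most $\|A\|_F^2\le2+2\rho$, gives
$$
\sum_i\mathbb E_\nu\|D\lambda_i\|_F^2\le s^{-2}\,\mathbb E_\nu[(2+2\rho)(d+\rho)]=O(n^4h^2/s^2).
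$$
Lemmas 2 and 3 complete the proof. $\square$

## 7. Joint and separate computation of eigenvalues

The algorithm of [20] refines one eigenvalue at a time, so it ignores the constraints imposed by the other multiple eigenvalues. We show that Theorem 4 fails if those constraints are dropped. The same example applies to the cluster condition number of [20, §4], the norm of the spectral projector.

**Theorem 6.** *Let $n=2p\ge4$. Let $\Pi$ be the bundle of matrices with two distinct eigenvalues $\lambda_1,\lambda_2$, each having one Jordan block of order $p$, and let $A$ be uniform on $\Pi$. Let $\kappa$ be the condition number of the joint system, $\kappa_1$ that of the system for $\lambda_1$ alone, and $P_1$ the spectral projector at $\lambda_1$.*

*Then $\mathbb E\,\kappa^2\le20n^5$. In contrast, for each $0<\varepsilon<1$ there is a constant $\gamma>0$, independent of $n$, such that*
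$$
\operatorname{Prob}\big\{\min\{\kappa_1,\|P_1\|_2\}\ge(\gamma n)^{n/4}\big\}\ge1-\varepsilon .
$$

Let $\Gamma(A)$ be the Gram determinant of $I,A,\dots,A^{n-1}$ in the Frobenius inner product. The proof uses the following estimate.

**Lemma 6.** *If all stairs have size one, then $\mathcal J(T)\le\Gamma(T)$. In this case the Gaussian distribution satisfies*
$$
\operatorname{Prob}\{\Gamma(A)<\varepsilon\operatorname{sf}(n)\}\le\varepsilon\qquad(\varepsilon>0).
$$

**Proof.** For any upper triangular $T$, let $L_0X=\operatorname{low}(TX-XT)$, where $X$ is strictly lower triangular. Since $K_T$ is $L_0$ followed by an orthogonal projection, the first assertion will follow from $\det(L_0^{\mathsf H}L_0)=\Gamma(T)$. To prove this identity we may assume, by continuity, that the diagonal entries of $T$ are distinct. Let $v$ be their Vandermonde determinant.

Split $L_0=\begin{bmatrix}L_1\\L_2\end{bmatrix}$ according to the strictly lower and diagonal entries of its value. If the positions $(i,j)$ are ordered by $i-j$, then $L_1$ is triangular with diagonal entries $t_{ii}-t_{jj}$. Thus $|\det L_1|=|v|$.

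Define $\Theta F=(\operatorname{tr}(T^jF))_{j=0}^{n-1}$ for lower triangular $F$, and split $\Theta=[\Theta_1,\Theta_2]$ in the same way. Then
$$
\det(\Theta\Theta^{\mathsf H})=\Gamma(T),\qquad |\det\Theta_2|=|v|,\qquad \Theta L_0=O.
$$
The last equation gives $L_2L_1^{-1}=-\Theta_2^{-1}\Theta_1$. Calling this matrix $R$, we find
$$
\det(L_0^{\mathsf H}L_0)=|v|^2\det(I+R^{\mathsf H}R)=|v|^2\det(I+RR^{\mathsf H})=\Gamma(T).
$$
By (9), $\int e^{-\|A\|_F^2}d\mathrm{vol}\ge\pi^d$. By (8), the probability that $\mathcal J<\varepsilon\operatorname{sf}(n)$ is therefore at most
$$
\pi^{-d}\cdot\frac{\pi^N}{\operatorname{sf}(n)}\cdot\varepsilon\operatorname{sf}(n)\cdot\pi^r=\varepsilon .\qquad\square
$$

**Proof of Theorem 6.** The bound on $\mathbb E\,\kappa^2$ is Theorem 4 with $k=n$. Define
$$
\zeta=\min\{\|G\|_F:\ GA=AG,\ \mathcal R(G)\subset\mathcal R(P_1),\ \operatorname{tr}G=1\}.
$$

*Step 1: both condition numbers are at least $\zeta$.* The choice $G=P_1/p$ shows that $\zeta\le\|P_1\|_2$.

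Let $L$, $\chi$, $U$ and $M$ refer to the system for $\lambda_1$ alone. For $F\in\mathbb C^{n\times p}$, write the $\sigma$-component of $-L^+\operatorname{low}(F)$ as $\operatorname{tr}(WF)$. Then $\|W\|_F\le\chi$. By the proof of Lemma 2, $\operatorname{low}(AZ-ZM)$ has the form $L(0,X)$ for every $Z$. Hence $\operatorname{tr}(W(AZ-ZM))=0$ for every $Z$, that is, $WA=MW$. Also $\operatorname{tr}(WU)=1$, because $U=-L(1,O)$. So $G=UW$ is admissible, and $\zeta\le\chi\le\kappa_1$.

*Step 2: a lower bound for $\zeta$.* Let $G$ attain the minimum. Since $A$ is nonderogatory, $G=f(A)$ for a polynomial $f$. The range condition implies that $(t-\lambda_2)^p$ divides $f$, and the trace condition gives $f(\lambda_1)=1/p$.

The polynomials
$$
v_j=(t-\lambda_2)^j,\qquad v_{p+j}=(t-\lambda_2)^p(t-\lambda_1)^j\qquad(0\le j<p)
$$
are monic of degrees $0,\dots,n-1$. Modulo the characteristic polynomial, $p(\lambda_1-\lambda_2)^p(t-\lambda_1)^jf$ equals $v_{p+j}$ plus a combination of later polynomials in this list. Thus $\Gamma(A)$ is also the Gram determinant of the matrices
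$$
(A-\lambda_2I)^j,\qquad p(\lambda_1-\lambda_2)^p(A-\lambda_1I)^jG\qquad(0\le j<p).
$$
Hadamard's inequality gives
$$
\Gamma(A)^{1/n}\le p\sqrt n\;|\lambda_1-\lambda_2|^p\,(2\|A\|_2)^{p-1}\,\zeta. \tag{18}
$$

*Step 3: typical sizes of the factors.* Since $\zeta$ is invariant under scaling, we may take $A$ to be Gaussian. Apply (12) to
$$
\psi=\operatorname{tr}A^2-\frac1n(\operatorname{tr}A)^2=\frac n4(\lambda_1-\lambda_2)^2.
$$
As $\|D\psi\|_F\le2\|A\|_F$, we get $\mathbb E|\psi|^2\le2n^2$. Hence $\mathbb E|\lambda_1-\lambda_2|^4\le32$.

Next, let $\psi=\mathbf y^{\mathsf H}A\mathbf x$ for fixed unit vectors, so that $\|D\psi\|_F\le1$. Applying (12) to $\psi^j$ gives $\mathbb E|\psi|^{2j}\le j\,\mathbb E|\psi|^{2j-2}$. Therefore $\mathbb E|\psi|^{2j}\le j!$ and $\mathbb E\,e^{|\psi|^2/2}\le2$. The unit sphere of $\mathbb C^n$ has a $\frac14$-net with at most $9^{2n}$ points, and $\|A\|_2\le2\max|\mathbf y^{\mathsf H}A\mathbf x|$ over pairs in the net. It follows that
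$$
\operatorname{Prob}\{\|A\|_2>t\sqrt n\}\le2\cdot9^{4n}e^{-t^2n/8}.
$$
Finally, $j!\ge n^je^{-n}$ implies $\operatorname{sf}(n)^{1/n}\ge n^{(n-1)/2}e^{-n}$.

By these estimates and Lemma 6, there is a number $t$ depending only on $\varepsilon$ such that, with probability at least $1-\varepsilon$,
$$
|\lambda_1-\lambda_2|\le t,\qquad \|A\|_2\le t\sqrt n,\qquad \Gamma(A)^{1/n}\ge\frac\varepsilon3\,n^{(n-1)/2}e^{-n}.
$$
On this event, (18) yields
$$
\zeta\ge\frac{\varepsilon\,n^{(n-1)/2}e^{-n}}{3p\sqrt n\;t^p\,(2t\sqrt n)^{p-1}}\ge(\gamma n)^{n/4}
$$
for a constant $\gamma>0$ depending only on $\varepsilon$. Step 1 completes the proof. $\square$

## References

1. D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub, *A stable, polynomial-time algorithm for the eigenpair problem*, J. Eur. Math. Soc. 20 (2018). Numbering follows arXiv:1505.03290.
2. V. I. Arnold, *On matrices depending on parameters*, Russian Math. Surveys 26 (1971).
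3. M. F. Atiyah and R. Bott, *The moment map and equivariant cohomology*, Topology 23 (1984).
4. C. Beltrán and L. M. Pardo, *Estimates on the distribution of the condition number of singular matrices*, Found. Comput. Math. 7 (2007).
5. A. Broer, *Decomposition varieties in semisimple Lie algebras*, Canad. J. Math. 50 (1998).
6. P. Bürgisser, F. Cucker and M. Lotz, *Smoothed analysis of complex conic condition numbers*, J. Math. Pures Appl. 86 (2006).
7. J.-P. Dedieu and M. Shub, *Newton's method for overdetermined systems of equations*, Math. Comp. 69 (2000).
8. J.-P. Demailly, *Complex Analytic and Differential Geometry*, Institut Fourier, 2012.
9. J. W. Demmel, *The probability that a numerical analysis problem is difficult*, Math. Comp. 50 (1988).
10. A. Edelman and Y. Ma, *Staircase failures explained by orthogonal versal forms*, SIAM J. Matrix Anal. Appl. 21 (2000).
11. W. Fulton, *Intersection Theory*, 2nd ed., Springer, 1998.
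12. W. Kahan, *Conserving confluence curbs ill-condition*, Technical Report 6, Computer Science, University of California, Berkeley, 1972.
13. V. N. Kublanovskaya, *On a method of solving the complete eigenvalue problem for a degenerate matrix*, USSR Comput. Math. Math. Phys. 6 (1966).
14. B. Mehlig and J. T. Chalker, *Statistical properties of eigenvectors in non-Hermitian Gaussian random matrix ensembles*, J. Math. Phys. 41 (2000).
15. R. Ohkawa and J. Shiraishi, *K-theoretic wall-crossing formulas and multiple basic hypergeometric series*, arXiv:2402.04571.
16. S. N. M. Ruijsenaars, *Complete integrability of relativistic Calogero–Moser systems and elliptic function identities*, Comm. Math. Phys. 110 (1987).
17. D. A. Spielman and S.-H. Teng, *Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time*, J. ACM 51 (2004).
18. S. Tamagni, *Nonabelian shift operators and shifted Yangians*, arXiv:2412.17906.
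19. Z. Zeng, *Sensitivity and computation of a defective eigenvalue*, SIAM J. Matrix Anal. Appl. 37 (2016); arXiv:2103.03185.
20. Z. Zeng and T.-Y. Li, *A numerical method for computing the Jordan Canonical Form*, arXiv:2103.02086.
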